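# A pattern search and implicit filtering algorithm for constrained minimization when only a majority of the function values is accurate

Claude

*Autonomous unpublished manuscript*

**Abstract**

MIFA (*Median Implicit Filtering Algorithm*) is a deterministic derivative-free method with no tuning parameters. It minimizes a function that is bounded below on a closed convex set, such as a degenerate polyhedron, using corrupted values at feasible points. The convergence theorem of Diniz-Ehrhardt, Ferreira and Santos requires the largest error on the stencil to vanish faster than the step length. We require only that the errors tend to zero, at any unknown speed, along a set of evaluations of lower density greater than one half. The other values are arbitrary. Every limit point at which the objective is differentiable is then stationary. If the gradient is Lipschitz, the stationarity measure after $T$ evaluations is at most $(1/T+\delta)^{1/2-o(1)}$ as $1/T+\delta\to0$. Here $\delta$ bounds a fixed quantile, above the median, of the first $t$ absolute errors for $\sqrt T\le t\le T$. Neither the fraction one half nor the exponent of $\delta$ can be improved. Only evaluations are counted, and the constants are large. We also show that the earlier theorem fails at a degenerate vertex.

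**Keywords:** Derivative-free optimization; linearly constrained minimization; noisy optimization; outliers; global convergence; degenerate constraints.

**AMS Subject Classification:** 90C56; 90C30; 65K05

## 1 Introduction

Derivative-free methods are often applied to the output of a simulation or an experiment. Such output contains small errors of unknown size, and sometimes a value that is entirely wrong. It may also be available only at feasible points. This work studies how little can be assumed about the errors while still reaching stationary points at nearly the usual rate.

Pattern search for linear constraints goes back to Lewis and Torczon [19]. Stationarity estimates were obtained by Kolda, Lewis and Torczon [17], and complexity bounds by Gratton, Royer, Vicente and Zhang [11]. Feasible methods of other kinds are due to Hough and Roberts [13] and to Kimiaei and Neumaier [16]. These analyses assume exact function values. Implicit filtering [10, 14], in contrast, was designed for a smooth function $f_s$ perturbed by a noise $\Phi$.

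Diniz-Ehrhardt, Ferreira and Santos [8] joined the two approaches in the algorithm PSIFA. Their main result [8, Theorem 4.11] concerns a continuously differentiable $f_s$, with $f_s+\Phi$ bounded below on a polyhedron. It asserts that all limit points are stationary provided that

$$
\frac{\max\{|\Phi(y)| : y \text{ belongs to the stencil of iteration } k\}}{\alpha_k}\longrightarrow 0, \tag{1}
$$

where the limit is over the iterations with step length $\alpha_k\neq0$. This condition restricts every value in the stencil, and it ties the noise to step lengths that are not known in advance. No rate is given.

Later work treats other kinds of noise. With errors uniformly bounded by $\delta$, unconstrained methods reach a gradient norm of order $\sqrt\delta$ [4, 5], and this can be done without knowing $\delta$ [15]. Gross errors have mostly been modeled as random. Chen, Menickelly and Scheinberg [6] allow computation failures of small probability, and Liu and Roberts [20] use robust estimators in stochastic model-based methods. Scheinberg and Xie [23] allow arbitrarily corrupted gradient estimates, under moment bounds on the errors in the function values. De, Khanna, Li and Nikpey [7] consider convex functions corrupted on a set of limited volume.

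Here we make no probabilistic assumption, and the errors may be chosen by an adversary who sees the whole run. Fix any quantile above the median, and let $q_T$ be that quantile of the first $T$ absolute errors. For an objective bounded below on a closed convex set, Theorem 4.7 proves three properties of a single algorithm, MIFA:

- If $q_T\to0$, every limit point at which the objective is differentiable is stationary. Thus the maximum in (1) is replaced by a quantile, the division by $\alpha_k$ disappears, and differentiability is needed only at the limit point.
- If the gradient is Lipschitz and $\limsup q_T=\delta\le1$, the stationarity measure is asymptotically $O(\sqrt\delta)$.
- If the gradient is Lipschitz and $\eta=1/T+\max_{\sqrt T\le t\le T}q_t$ is small, the measure after $T$ evaluations is at most $\eta^{1/2-o(1)}$.

The algorithm is not told the quantile, the noise level or the Lipschitz constant.

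The first property alone could also be obtained by repeated sampling of a dense set. For exact values, dense exploration is already known to give strong conclusions about limit points [2, 12]. The main contribution is that the same run has the third property, whose exponent does not depend on the dimension. Up to the $o(1)$ term, it is the exponent of the projected gradient method with exact gradients. We know of no earlier guarantee of this kind, even without constraints.

Section 2 describes the problem and the errors. Section 3 presents MIFA and the origin of its ingredients, and Section 4 contains the analysis. Section 5 gives a counterexample to [8, Theorem 4.11] and shows which hypotheses cannot be relaxed. Section 6 discusses limitations.

Throughout, $\|\cdot\|$ is the Euclidean norm and $|\mathcal I|$ is the cardinality of a finite set $\mathcal I$.

## 2 Background

We consider the problem

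$$
\min f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{2}
$$

where $\Omega\subset\mathbb R^n$ is a known closed convex set whose affine hull has dimension $d\ge1$. This includes $\{x \mid \ell\le Ax\le u\}$, with no assumption on $A$. The function $f:\Omega\to\mathbb R$ satisfies $f_{\rm low}=\inf_\Omega f>-\infty$. We are given $x^0\in\Omega$, and $\Delta$ denotes an upper bound on $f(x^0)-f_{\rm low}$.

The $t$-th evaluation, made at a point $y_t\in\Omega$, returns $f(y_t)+e_t$, where $e_t$ is an arbitrary real number. A failed evaluation may be assigned any value. For $\kappa\in(0,1/2)$, define

$$
q_T=q_T(\kappa)=\text{the }\lceil(\tfrac12+\kappa)T\rceil\text{-th smallest of }|e_1|,\dots,|e_T|. \tag{3}
$$

If $e_t\to0$ along a set of indices of lower density greater than $1/2$, then $q_T(\kappa)\to0$ for all sufficiently small $\kappa$.

The setting of [8] fits this model in two ways. One may take $f=f_s$ and $e_t=\Phi(y_t)$, or one may take $f=f_s+\Phi$ and $e_t=0$.

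We say that $f$ is *differentiable at* $x\in\Omega$ if there is a vector $\nabla f(x)$ such that $f(y)=f(x)+\nabla f(x)^\top(y-x)+o(\|y-x\|)$ for $y\in\Omega$. Such a point is *stationary* if $\nabla f(x)^\top(y-x)\ge0$ for all $y\in\Omega$. We call $f$ *$L$-smooth*, with $L>0$, if

$$
|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le \tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\Omega.
$$

This holds when the gradient is $L$-Lipschitz on $\Omega$.

For $x\in\Omega$, $h>0$ and $g\in\mathbb R^n$, let

$$
D(x,h)=\{s \mid x+s\in\Omega,\ \|s\|\le h\},\qquad 
\chi_h(x,g)=\frac1h\max_{s\in D(x,h)}(-g^\top s).
$$

By convexity,

$$
h\le h'\quad\Longrightarrow\quad \frac h{h'}D(x,h')\subset D(x,h)\quad\text{and}\quad\chi_{h'}(x,g)\le\chi_h(x,g). \tag{4}
$$

We write $\chi_h(x)=\chi_h(x,\nabla f(x))$ and use the standard stationarity measure $\chi(x)=\chi_1(x)$. It vanishes exactly at stationary points, and it equals $\|\nabla f(x)\|$ when $\Omega=\mathbb R^n$.

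## 3 The MIFA algorithm

The evaluations are divided into consecutive blocks, called *phases*. Each phase is devoted to one of three procedures: Value, Model or Search. We describe these first and then assemble the algorithm. All ties are broken by a fixed rule.

### 3.1 Building the pattern

The pattern is an affine image of a fixed sequence in the unit cube. A *slab* is a set $S=\{\xi\in[0,1]^d \mid |a_0+a^\top\xi|\le b\}$.

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for every $d$, some sequence $\{\xi_t\}_{t\ge1}\subset[0,1]^d$ satisfies*

$$
|\{t\le R \mid \xi_t\in S\}|\le R\operatorname{vol}(S)+C_0\sqrt{dR}
$$

*for all $R\ge1$ and all slabs $S$.*

*Proof.* Take independent uniform points, and let $Z_R$ be the supremum over slabs of $\big|\sum_{t\le R}(\mathbf 1_S(\xi_t)-\operatorname{vol}(S))\big|$. Slabs are cut out by two half-spaces, so they have VC dimension $O(d)$. The uniform law of large numbers for VC classes [24, Theorem 8.3.23] gives $\mathbb E Z_R\le C\sqrt{dR}$, with $C$ absolute.

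The process $Z_R$ is a submartingale, being a supremum of absolute values of martingales. By Doob's inequality, for each $l\ge0$ there is a list of $2^l$ points with $\max_{R\le2^l}Z_R\le2C\sqrt{d2^l}$. Concatenate these lists in order. The first $R$ points meet only lists with $2^l\le R$, and summing the geometric series proves the claim. □

Fix such a sequence.

**Procedure for building the pattern**

*Input:* $x\in\Omega$ and $h>0$.

*Step 1.* Choose $b_1,\dots,b_d\in D(x,h)$ spanning a parallelepiped of largest $d$-dimensional volume.

*Step 2.* Define the pattern points $p_t(x,h)=x+\frac1d\sum_{i=1}^d(\xi_t)_i\,b_i$, for $t=1,2,\dots$

The vectors $b_i$ form a barycentric spanner in the sense of [3]. Related feasible interpolation sets appear in [13]. Every pattern point lies in $x+\operatorname{conv}\{0,b_1,\dots,b_d\}\subset x+D(x,h)$, so it is feasible. No generators of a tangent cone are needed.

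For $\mu\in(0,1/8]$, a number used only in the analysis, put

$$
R_\mu=C_0^2d/\mu^2,\qquad \Gamma=6d^2/\mu.
$$

**Proposition 3.2.** *Let $R\ge R_\mu$ and $\tau\ge0$. Suppose that an affine function $\varphi$ satisfies $|\varphi(p_t(x,h))|\le2\tau$ for at least $2\mu R$ indices $t\le R$. Then*

$$
|\varphi(x)|\le\Gamma\tau\qquad\text{and}\qquad|\nabla\varphi^\top s|\le\Gamma\tau\quad\text{for all }s\in D(x,h).
$$

*Proof.* Put $a_i=\nabla\varphi^\top b_i/d$. By Lemma 3.1, the slab $\{\xi \mid |\varphi(x)+a^\top\xi|\le2\tau\}$ has volume at least $\mu$. If $a_i\ne0$, integration in the $i$-th coordinate bounds this volume by $4\tau/|a_i|$. Hence $|a_i|\le4\tau/\mu$ for all $i$. Since the slab is nonempty, $|\varphi(x)|\le2\tau+4d\tau/\mu\le\Gamma\tau$.

The compact set $D(x,h)$ spans a space of dimension $d$, of which the $b_i$ are a basis. By Cramer's rule and maximality, the coordinates of any $s\in D(x,h)$ in this basis lie in $[-1,1]$. Thus $|\nabla\varphi^\top s|\le d\sum_i|a_i|\le4d^2\tau/\mu$. □

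In a phase of length $H$, the first two procedures work as follows.

- **Value$(x)$** evaluates $H$ times at $x$ and returns a median of the results.
- **Model$(x,h)$** evaluates at $p_1(x,h),\dots,p_H(x,h)$. It returns an affine function that minimizes the $\lceil H/2\rceil$-th smallest absolute residual.

The second procedure is Rousseeuw's least median regression [22], and it replaces the stencil gradient. A minimizer exists, because the problem reduces to finitely many Chebyshev fits.

### 3.2 The search step

To outweigh the corrupted values, a phase must be much longer than all the earlier phases together. Taking one descent step per phase would therefore have exponential cost. The search step takes many steps within one phase, and undoes those that later values contradict. Backtracking of this kind is classical in searching with lies [1, 9, 21].

The parameters are positive numbers $\varepsilon,\beta,\nu,\alpha,\tau$ and a positive integer $\Lambda$.

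A *query* at $z$ evaluates at $p_1(z,\alpha),p_2(z,\alpha),\dots$ in turn. The *score* of an affine function is the number of these evaluations at which its absolute residual is at most $\tau$, minus the number of the others. The query finishes as soon as some affine function $m$ has score at least $\Lambda$, and it returns $m$.

**Procedure Search$(x,v)$**

*Input:* $x\in\Omega$ and an estimate $v$ of $f(x)$.

Put $\theta=\varepsilon\beta/4$ and create a stack containing $x$ at depth $0$. Repeatedly make a query at the top point $z$ of the stack. If $z$ has depth $j$ and the query returns $m$, apply the first case that holds.

1. If $m(z)>v+(1-j)\theta$, remove $z$ from the stack, unless $j=0$.
2. If $\chi_\beta(z,\nabla m)>\varepsilon$, push a minimizer of $m$ over $z+D(z,\beta)$.
3. Otherwise, open a *confirmation* at $z$, with the present query as its first query. Keep querying at $z$, without applying cases 1 and 2. For each query of the confirmation, record
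$$
\zeta=\max\{\chi_\beta(z,\nabla m),\ (m(z)-v)/\beta\}.
$$
Close the confirmation as soon as no closed interval of length $2\nu$ contains more than half of its records. Then resume with the stack unchanged.

When the phase is exhausted, discard any unfinished query and return the top point.

A confirmation ends when its records disagree with one another, rather than when they cross a threshold. Near a threshold, small errors alone could keep the procedure at a point for a long time and then make it leave, wasting many accurate evaluations.

### 3.3 The algorithm

Define $h_j=2^{-j^5}$ for $j\ge0$ and $\rho_j=h_{j-1}h_j$ for $j\ge1$. The poll uses the following pairs, each consisting of a radius and a required decrease:

$$
\mathcal P_i=\{(h_j,\rho_j) \mid 1\le j\le i\}\ \cup\ \{(j^{-1/4},j^{-1/2}) \mid 1\le j\le i\}.
$$

These sets increase with $i$, and the smallest required decrease in $\mathcal P_i$ is $\rho_i$.

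The $l$-th phase of iteration $k$ ends when the total number of evaluations reaches $4^{k^5+kl}$. In run $i$ of the algorithm below, a Search phase of length $H$ uses

$$
\varepsilon=h_i,\quad \beta=\nu=h_{i+1},\quad \alpha=h_{i+3},\quad \tau=h_{i+2}h_{i+3},\quad \Lambda=\lceil Hh_{i+1}^2\rceil. \tag{5}
$$

**Algorithm 1: MIFA (Median Implicit Filtering Algorithm)**

**Input.** $x^0\in\Omega$. Set $x^1=x^0$.

**For** $k=2,3,\dots$ perform Steps 1–3 for each *run* $i=1,\dots,k-1$, and then perform Step 4.

**Step 1.** Set $z=x^0$ and $v=\text{Value}(z)$. Perform at most $k$ *rounds*, each consisting of Steps 2 and 3.

**Step 2.** Compute $z'=\text{Search}(z,v)$ and $v'=\text{Value}(z')$. If $v'\le v+\rho_i/2$, replace $(z,v)$ by $(z',v')$.

**Step 3.** For each $(h,\rho)\in\mathcal P_i$, compute $m=\text{Model}(z,h)$, a minimizer $y$ of $m$ over $z+D(z,h)$, and $w=\text{Value}(y)$. If $w\le v-\rho$ for some pair, make a *move* by replacing $(z,v)$ with one such $(y,w)$. Otherwise, stop the run and declare it *complete*, with output $z$.

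**Step 4.** Let $x^k$ be the output of the complete run of largest index. If no run is complete, set $x^k=x^{k-1}$.

**Remarks concerning Algorithm 1:**

1. *The schedule is consistent.* Iteration $k$ uses at most $\sum_{i<k}[1+k(2+4i)]\le2k^3$ phases. It therefore ends after at most $4^{k^5+2k^4}\le4^{(k+1)^5}$ evaluations in total.
2. *Coarse radii are never abandoned.* A complete run ends with a poll that fails at all its radii. This follows the idea of a minimum at all scales, due to Gilmore and Kelley [10].
3. *The noise level is not estimated.* Step 4 follows Lepskii's principle of adaptive estimation [18]. The selected run may be too fine for the noise, but its output has also passed all the coarser tests.
4. *The iterates are the points $x^k$.* The other points are trial points, for which no convergence is claimed. We write $x(T)$ for the latest iterate available after $T$ evaluations.

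## 4 Convergence analysis

We first analyze a single phase. The following notion replaces the local norm of the noise used in (1).

**Definition 4.1.** *(Reliable phase) A phase of length $H$ is $\delta$-reliable if at least $(\frac12+3\mu)H$ of its evaluations satisfy $|e_t|\le\delta$.*

**Lemma 4.2.** *The following statements hold in a $\delta$-reliable phase of length $H$.*

1. *$|\mathrm{Value}(x)-f(x)|\le\delta$.*
2. *Suppose that $H\ge R_\mu$ and that an affine function $\varphi$ satisfies $|f-\varphi|\le\omega$ on $x+D(x,h)$. Then $m=\mathrm{Model}(x,h)$ satisfies $|(\nabla m-\nabla\varphi)^\top s|\le\Gamma(\delta+\omega)$ for all $s\in D(x,h)$.*

*Proof.* In the first case, more than half of the values lie within $\delta$ of $f(x)$. In the second, $\varphi$ has absolute residual at most $\delta+\omega$ at no fewer than $(\frac12+3\mu)H$ evaluations. By optimality, $m$ obeys the same bound at no fewer than $H/2$ evaluations. Both bounds hold at $3\mu H$ evaluations or more, so Proposition 3.2 applies to $m-\varphi$. □

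The next lemma shows that the majority in a confirmation can drift only slowly.

**Lemma 4.3.** *Let $\zeta_1,\dots,\zeta_p$ and $c_1,\dots,c_p$ be real numbers. Suppose that, for every $r\le p$, the set $\mathcal A_r=\{t\le r \mid |\zeta_t-c_r|\le\nu\}$ has more than $r/2$ elements. Then*

$$
|c_p-\zeta_1|\le(11+10\log_2p)\,\nu.
$$

*Proof.* Fix $r\le r'\le\min\{2r,p\}$. Form a graph on $\{r,\dots,r'\}$ by joining $a$ and $b$ whenever $\mathcal A_a\cap\mathcal A_b\ne\emptyset$. Along an edge, $|c_a-c_b|\le2\nu$. Consecutive indices are joined, since $|\mathcal A_a|+|\mathcal A_{a+1}|\ge\frac{a+1}2+\frac{a+2}2>a+1$.

Suppose that a shortest path from $r$ to $r'$ has at least six edges. Its vertices in positions $0,2,4,6$ then give four disjoint subsets of $\{1,\dots,2r\}$, each with more than $r/2$ elements. This is impossible, so $|c_{r'}-c_r|\le10\nu$.

Apply this bound $\lceil\log_2p\rceil$ times along $1,2,4,\dots,p$, and use $|c_1-\zeta_1|\le\nu$. □

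We now show that one reliable phase suffices for an entire descent, wherever its corrupted evaluations occur.

**Proposition 4.4.** *Let $f$ be $L$-smooth, and run $\mathrm{Search}(x,v)$ in a $\delta$-reliable phase of length $H$. Assume that*

$$
\alpha\le\beta,\quad \delta+\tfrac L2\alpha^2\le\tau,\quad \Gamma\tau\le\nu\alpha,\quad L\beta\le\varepsilon,\quad |v-f(x)|\le\nu\beta,\quad \Lambda\ge R_\mu, \tag{6}
$$

*and that*

$$
\Lambda\le H,\qquad \Big(12+10\log_2\frac H\Lambda\Big)\nu\le\varepsilon,\qquad \frac{2\mu H}\Lambda\ge\frac{4(v-f_{\rm low})}{\varepsilon\beta}+5. \tag{7}
$$

*Then the returned point $z$ satisfies $\chi_\beta(z)\le2\varepsilon$ and $f(z)\le v+2\varepsilon\beta$.*

*Proof.* By (7), $\nu\le\varepsilon/12$, that is, $3\nu\beta\le\theta$. Call a finished query at $z$ *correct* if its output $m$ satisfies

$$
|m(z)-f(z)|\le\nu\beta,\qquad |(\nabla m-\nabla f(z))^\top s|\le\nu\beta\quad\text{for all }s\in D(z,\beta).
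$$

The *balance* of a collection of finished queries is the number of correct ones minus the number of incorrect ones.

*The total balance is large.* Consider a query at $z$ with $R$ evaluations, and let $\sigma$ be the score of the first-order Taylor polynomial $\varphi$ of $f$ at $z$. By (6), every evaluation with $|e_t|\le\delta$ contributes $+1$ to $\sigma$. Hence the sum of $\sigma$ over all queries, including a possible unfinished one, is at least $6\mu H$.

Scores change by one at each evaluation, so the stopping rule gives $\sigma\le\Lambda$ for every query. A finished query has $R\ge\Lambda\ge R_\mu$. Let $R'$ be the number of its evaluations at which both $m$ and $\varphi$ have absolute residual at most $\tau$. Adding the two scores gives $\sigma+\Lambda\le2R'$.

If $R'\ge2\mu R$, the query is correct, by Proposition 3.2 applied to $m-\varphi$, together with (4) and (6). An incorrect query therefore has $\sigma\le4\mu R-\Lambda$. If $b$ is the balance of all finished queries, summation gives $6\mu H\le\Lambda(b+1)+4\mu H$. By (7),

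$$
b\ge\frac{v-f_{\rm low}}\theta+4. \tag{8}
$$

*Part of this balance belongs to an open confirmation.* The finished queries outside a confirmation that is still open at the end fall into four groups.

(i) Queries in case 1 at depth $0$. These are incorrect, since a correct one would give $m(x)\le v+2\nu\beta\le v+\theta$.

(ii) Pairs formed by the query that pushes an entry and the query that removes it. Suppose that the first is correct, is made at a point $z$ of depth $j$, and pushes $z+s$. Then $\nabla m^\top s<-\varepsilon\beta$, and so

$$
f(z+s)\le m(z)+2\nu\beta-\varepsilon\beta+\tfrac L2\beta^2\le m(z)+2\nu\beta-2\theta.
$$

A correct query at $z+s$ returns a function whose value there is at most $m(z)-\theta\le v+(1-(j+1))\theta$. Such a query does not remove the entry. Thus each pair has balance at most zero.

(iii) Closed confirmations. At a point $z$, every correct query gives a record within $\nu$ of

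$$
\zeta^*(z)=\max\{\chi_\beta(z),\ (f(z)-v)/\beta\}.
$$

By the closing rule, at most half of the queries are correct. The balance is at most zero.

(iv) Queries that pushed entries still on the stack. There is at most one made at each depth $j\ge0$. If it is correct, then $f_{\rm low}-\nu\beta\le v+(1-j)\theta$. This group therefore has balance at most $(v-f_{\rm low})/\theta+3$.

Comparison with (8) shows that the phase ends during an open confirmation of positive balance. This confirmation takes place at the returned point $z$.

*The returned point satisfies the bounds.* Let $\zeta_1,\dots,\zeta_p$ be the records of this confirmation. Then $p\le H/\Lambda$. Since cases 1 and 2 did not apply to its first query, $\zeta_1\le\max\{\varepsilon,\theta/\beta\}=\varepsilon$.

The confirmation was never closed, so centers $c_r$ as in Lemma 4.3 exist. Its balance is positive, so we may take $c_p=\zeta^*(z)$. Lemma 4.3 and (7) give $\zeta^*(z)\le2\varepsilon$, which is the assertion. □

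When the constants of the problem are known, this proposition already gives an explicit bound on the number of evaluations.

**Corollary 4.5.** *Let $f$ be $L$-smooth. Suppose that $L$, $\Delta$, $\varepsilon\in(0,L]$, $\kappa\in(0,1/2)$ and $E\ge0$ are given. Put $\mu=\kappa/5$ and*

$$
B=\Big\lceil\frac{2L\Delta\varepsilon^{-2}+3}{\mu}\Big\rceil,\qquad \nu=\frac{\varepsilon}{12+10\log_2B},\qquad \delta=\frac{\nu^2}{2\Gamma^2L}.
$$

*Assume that, for every $T$, at least $(\frac12+\kappa)T-E$ of the first $T$ errors satisfy $|e_t|\le\delta$. Then one Value phase and one Search phase, with suitable lengths and parameters, produce a point $z$ with $\chi(z)\le2\varepsilon$. The number of evaluations is*

$$
O\big(\kappa^{-3}d\,(1+L\Delta\varepsilon^{-2})+\kappa^{-2}E\big).
$$

*Proof.* Compute $v=\text{Value}(x^0)$ with $T_1=\lfloor E/\mu\rfloor+1$ evaluations. Then run $\text{Search}(x^0,v)$ with

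$$
\beta=\frac\varepsilon L,\quad \alpha=\frac\nu{\Gamma L},\quad \tau=L\alpha^2,\quad \Lambda=\Big\lceil\max\Big\{R_\mu,\frac{T_1}{\mu B}\Big\}\Big\rceil,\quad H=B\Lambda.
$$

Both phases are $\delta$-reliable, because $E\le\mu T_1$ and $T_1\le\mu H$. Conditions (6) and (7) follow by substitution, using $\delta=L\alpha^2/2\le\nu\beta$ and $v-f_{\rm low}\le\Delta+\nu\beta$. Since $\beta\le1$, Proposition 4.4 and (4) give $\chi(z)\le2\varepsilon$. The cost is $T_1+B\Lambda$. □

We return to Algorithm 1, which knows none of these constants. Fix $\kappa\in(0,1/2)$ and set $\mu=\kappa/4$. Let $\delta_k$ be the largest value of $q_T(\kappa)$ over the counts $T$ at which a phase of iteration $k$ ends.

**Lemma 4.6.** *Suppose that $4^{-k}\le\mu$, $4^k-1\ge R_\mu$ and $\delta_k\le2$. Then the following statements hold in iteration $k$.*

1. *Every phase is $\delta_k$-reliable and has length $H\ge(4^k-1)h_k^{-2}$.*
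2. *Every round starts with $v\le f(x^0)+2$. If all the moves of a run use pairs with $\rho\ge\bar\rho$, where $k\bar\rho>2(\Delta+4)$, then the run is complete.*
3. *Suppose that run $i$ is complete and $(h,\rho)\in\mathcal P_i$. If $\varphi$ is affine and $|f-\varphi|\le\omega$ on $x^k+D(x^k,h)$, then*
$$
\chi_1(x^k,\nabla\varphi)\le\frac{\rho+2(\Gamma+1)(\delta_k+\omega)}h. \tag{9}
$$

*Proof.* A phase ending at count $T\ge4^{k^5+k}$ is preceded by at most $4^{-k}T\le\mu T$ evaluations. This gives the bound on its length. It also shows that the phase contains at least $(\frac12+4\mu)T-\mu T$ evaluations with $|e_t|\le q_T$, which proves the first statement.

By Lemma 4.2, the stored value always satisfies $|v-f(z)|\le\delta_k$. It thus starts at most at $f(x^0)+2$ and never falls below $f_{\rm low}-2$. A round ending in a move with the pair $(h,\rho)$ lowers it by at least $\rho-\rho_i/2\ge\rho/2$. An incomplete run has $k$ such rounds, and the second statement follows.

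For the third, $x^k$ is the output of a complete run of index at least $i$. The last poll of that run included $(h,\rho)$ and found $w-v>-\rho$. Let $y$ be the corresponding trial point. By Lemma 4.2 and the choice of $y$,

$$
\nabla\varphi^\top(y-x^k)\le-h\chi_h(x^k,\nabla\varphi)+2\Gamma(\delta_k+\omega).
$$

Moreover, $w-v\le\nabla\varphi^\top(y-x^k)+2(\delta_k+\omega)$. Combining these three inequalities, and using (4) with $h\le1$, gives (9). □

We can now prove the main result.

**Theorem 4.7.** *Let $\Omega$ be closed and convex, of dimension $d\ge1$, and let $f$ be bounded below on $\Omega$. Let $\{x^k\}$ be generated by Algorithm 1 with arbitrary errors $\{e_t\}$. The following statements hold for every $\kappa\in(0,1/2)$, with $q_T=q_T(\kappa)$ as in (3).*

*(a) If $q_T\to0$, then every limit point of $\{x^k\}$ at which $f$ is differentiable is stationary for problem (2).*

*(b) If $f$ is $L$-smooth and $\delta=\limsup_{T\to\infty}q_T\le1$, then*

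$$
\limsup_{k\to\infty}\chi(x^k)\le\frac{25d^2(L+4)}\kappa\sqrt\delta.
$$

*(c) If $f$ is $L$-smooth, there is $\bar\eta>0$, depending only on $d,\kappa,L,\Delta$, with the following property. Whenever*

$$
\eta_T:=\frac1T+\max_{\sqrt T\le t\le T}q_t\le\bar\eta,
$$

*we have*

$$
\chi(x(T))\le\sqrt{\eta_T}\,\exp\!\Big(14\big(\ln(1/\eta_T)\big)^{4/5}\Big). \tag{10}
$$

*Proof.* In (a) and (b), Lemma 4.6 applies for all large $k$. Its second statement, with $\bar\rho=\rho_j$, shows that for each fixed $j$, run $j$ is complete for all large $k$. We may therefore use (9) with the pair $(r,r^2)$, where $r=j^{-1/4}$.

(a) Let $x^k\to x^*$ along a subsequence, with $f$ differentiable at $x^*$. Put $g=\nabla f(x^*)$ and $\varphi(y)=f(x^*)+g^\top(y-x^*)$. Let $\omega(r)$ be the supremum of $|f-\varphi|$ on $x^*+D(x^*,2r)$, so that $\omega(r)=o(r)$. For a fixed large $j$ and all large $k$ in the subsequence, (9) gives

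$$
\chi_1(x^k,g)\le r+2(\Gamma+1)\frac{\delta_k+\omega(r)}r.
$$

If $y\in\Omega$ and $\|y-x^*\|<1$, then $-g^\top(y-x^k)\le\chi_1(x^k,g)$ for all large $k$ in the subsequence. Letting first $k\to\infty$ and then $j\to\infty$, we obtain $g^\top(y-x^*)\ge0$. By convexity, this extends to every $y\in\Omega$.

(b) Apply (9) to the first-order Taylor polynomial at $x^k$, with $\omega=Lr^2/2$. This gives

$$
\limsup_{k\to\infty}\chi(x^k)\le r+(\Gamma+1)\Big(\frac{2\delta}r+Lr\Big).
$$

If $\delta=0$, let $j\to\infty$. Otherwise, take $j=\lceil\delta^{-2}\rceil$, so that $2^{-1/4}\sqrt\delta\le r\le\sqrt\delta$. The right-hand side is then at most $(\Gamma+1)(L+4)\sqrt\delta$, and $\Gamma+1\le25d^2/\kappa$.

(c) Since $h_{j-1}/h_j\ge2^{j^4}$, there is an index $j_0\ge2$, depending only on $d,\kappa,L,\Delta$, such that

$$
\frac{h_{j-1}}{h_j}\ge\max\Big\{2(\Gamma+1)(L+4),\ \frac{4\Delta+13}\mu,\ 12+20j^5\Big\}\qquad\text{for all }j\ge j_0. \tag{11}
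$$

Let $k$ be the index of the latest iterate after $T$ evaluations, so that $x(T)=x^k$. Define $\lambda$ by $\eta_T=4^{-\lambda^5}$, and put $i=\lfloor\lambda\rfloor-3$. Iteration $k+1$ is unfinished, so $T\le4^{(k+2)^5}$. As $\eta_T\ge1/T$, it follows that $\lambda\le k+2$ and $i\le k-1$.

A small $\bar\eta$ makes both $i$ and $k$ large. We choose it so that $i\ge j_0$, the first two hypotheses of Lemma 4.6 hold, and

$$
(k+2)^5\le2k^5,\qquad k\min\{\rho_{j_0},k^{-1/2}\}>2(\Delta+4). \tag{12}
$$

All the phases of iteration $k$ then end at counts in $[\sqrt T,T]$. Consequently,

$$
\delta_k\le\eta_T\le h_{i+3}^2, \tag{13}
$$

and Lemma 4.6 applies. We claim that run $i$ is complete.

Consider any round of this run, with the parameters (5). By Lemma 4.6 and $i+1\le k$,

$$
\Lambda\ge4^k-1\ge R_\mu,\qquad \tfrac12h_{i+1}^{-2}\le H/\Lambda\le h_{i+1}^{-2}.
$$

Clearly $\alpha\le\beta$. The other conditions in (6) follow from

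$$
(1+\tfrac L2)h_{i+3}\le h_{i+2},\qquad \Gamma h_{i+2}\le h_{i+1},\qquad Lh_{i+1}\le h_i,\qquad \delta_k\le h_{i+1}^2.
$$

Since $v-f_{\rm low}\le\Delta+2$, those in (7) follow from

$$
\big(12+20(i+1)^5\big)h_{i+1}\le h_i,\qquad \frac{\mu}{h_{i+1}^2}\ge\frac{4\Delta+13}{h_ih_{i+1}}.
$$

All these inequalities are consequences of (11) and (13). Proposition 4.4 now yields

$$
\chi_{h_{i+1}}(z')\le2h_i,\qquad v'\le v+2h_ih_{i+1}+\delta_k\le v+3h_i^2\le v+\rho_i/2.
$$

Hence Step 2 accepts $z'$. In the poll that follows, consider a pair $(h_j,\rho_j)$ with $j_0\le j\le i$. By (4), $\chi_{h_j}(z)\le2h_i$, and so

$$
v-w\le2\delta_k+2h_ih_j+\tfrac L2h_j^2\le(4+\tfrac L2)h_j^2<\rho_j.
$$

None of these pairs can cause a move. Every move of the run thus has $\rho\ge\min\{\rho_{j_0},k^{-1/2}\}$. By (12) and Lemma 4.6, the run is complete, as claimed.

Finally, apply (9) to the pair $(h_i,\rho_i)$ and the first-order Taylor polynomial at $x^k$. Using (11) and (13), we get

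$$
\chi(x^k)\le h_{i-1}+2(\Gamma+1)(1+\tfrac L2)h_i\le2h_{i-1}.
$$

Since $i-1\ge\lambda-5\ge0$ and $(\lambda-5)^5\ge\lambda^5-25\lambda^4$, this is at most $\sqrt{\eta_T}\,2^{25\lambda^4+1}$. Now $25\ln2/(\ln4)^{4/5}<13.4$ and $\lambda\ge5$, so (10) follows. □

For the problem of [8], take $f=f_s+\Phi$ and $e_t=0$. Part (a) then needs no assumption on the run. A limit point $x^*$ is stationary for $f_s$ whenever $f_s$ is differentiable there and $\Phi(x)=o(\|x-x^*\|)$. The noise elsewhere is arbitrary, as long as $f$ is bounded below. With the other choice, $f=f_s$, part (b) covers bounded noise that never vanishes.

## 5 Examples and limits

### 5.1 A degenerate vertex at which PSIFA stops

The pattern of [8] cannot be retained in the degenerate case. Let

$$
\Omega=\{x\in\mathbb R^3 \mid |x_1|\le x_3,\ |x_2|\le x_3\},\qquad f_s(x)=x_1^2+x_2^2+(x_3-1)^2,\qquad\Phi=0,
$$

and start PSIFA at the origin. Its matrix $V$ of outward normals has the columns $(\pm1,0,-1)^\top$ and $(0,\pm1,-1)^\top$. The null spaces used in its pattern are trivial. The pattern therefore consists of the normalized columns of $\pm V(V^\top V)^+$, where $^+$ denotes the pseudoinverse.

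Since $VV^\top=\operatorname{diag}(2,2,4)$, the columns of $V(V^\top V)^+=(VV^\top)^{-1}V$ are

$$
(\pm\tfrac12,0,-\tfrac14)^\top\qquad\text{and}\qquad(0,\pm\tfrac12,-\tfrac14)^\top.
$$

No nonzero multiple of any of these vectors belongs to $\Omega$. Every poll fails, the quasi-Newton step is never attempted, and all iterates equal the origin. Yet $(0,0,1)^\top$ is a feasible descent direction there.

Thus [8, Theorem 4.11], as stated in the manuscript cited, fails even without noise. Its proof needs generators that belong to the tangent cone, whereas the construction only gives vectors whose positive span contains that cone.

### 5.2 Sharpness of the hypotheses

*One half is not enough.* Let $\Omega=[-1,1]$ and $f_\pm(x)=\pm x$. Return $f_+(y_t)$ for odd $t$ and $f_-(y_t)$ for even $t$. For either objective, the values are exact on a set of density $1/2$. Any algorithm produces the same iterates for both, and these iterates have a limit point. The only stationary points are $-1$ for $f_+$ and $1$ for $f_-$, so the conclusion of (a) fails for at least one objective.

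*The square root is optimal.* Let $\Omega=[-1,1]$ and $\delta>0$, and return zero at every evaluation. The errors are at most $\delta$ for each of the four $1$-smooth functions

$$
\pm\delta\sin(x/\sqrt\delta),\qquad\pm\delta\cos(x/\sqrt\delta).
$$

At every $x\in\Omega$, one of the steps $\pm1$ is feasible, so one of these functions has $\chi(x)\ge\sqrt{\delta/2}$. For any algorithm, one of the four has this property at infinitely many iterates. Hence the exponent $1/2$ of the noise level in (b) and (c) cannot be increased. Applying the same observation to a limit point shows that (a) fails if $q_T\to0$ is weakened to $\limsup q_T\le\delta$.

*The sampling cannot collapse to a point.* Let $\Omega$ be compact, with $d\ge1$. Suppose that a deterministic method, given exact values of a continuously differentiable $f$, has all its evaluation points and iterates converging to $x^*$. Choose $c$ so that $x^*$ is not stationary for $\tilde f(x)=f(x)+c^\top(x-x^*)$. The same data are values of $\tilde f$ with errors $-c^\top(y_t-x^*)\to0$. Such a method cannot satisfy (a). This is why Algorithm 1 keeps returning to coarse radii.

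## 6 Final remarks

For an objective bounded below on a closed convex set, limit points of differentiability can be made stationary as soon as the errors vanish on a set of evaluations of lower density above one half. No relation between errors and step lengths is needed. For smooth objectives, the same algorithm adapts to the unknown noise level and loses only a subpolynomial factor in the rate.

MIFA shows what is attainable and is not proposed as a practical solver. Its phases grow very quickly, and the threshold $\bar\eta$ is very small. We have counted only evaluations. The regressions and the choice of a basis of largest volume may require work exponential in $d$, and the sequence of Lemma 3.1 comes from an existence argument. The powers of $d$ in the noise bounds have not been optimized. We do not know whether the subpolynomial factor in (10), or the logarithm in the noise level of Corollary 4.5, can be removed.
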